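\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\xil}{\underline{\xi}}
\newcommand{\xiu}{\overline{\xi}}
\newcommand{\sbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\gap}{gap_2}
\DeclareMathOperator{\df}{def}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{On the Leading Coefficient of the Gap between Scalar and Vector Solutions of Generalized Combination Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
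\maketitle

\begin{abstract}
We consider the generalized combination network with $h$ messages and $r$ middle nodes, in which a receiver has $\ell$ links from each of $\alpha$ middle nodes and $\eps\geq1$ direct links, where $\ell+\eps<h<\alpha\ell+\eps$. When only $r$ grows, the gap between scalar-linear and vector-linear solutions is known to be $\Theta(\log r)$ bits per link. We prove new bounds on the size of the middle layer, and use them to bound the coefficient of $\log_2 r$ from both sides. For all such networks the two bounds are within a factor $O(\sqrt{h/\log h})$. They agree asymptotically in two regimes. If $\ell$, $\eps$ and the surplus $\sigma=\alpha\ell+\eps-h$ are fixed and $\alpha\to\infty$, the coefficient tends to $1/\ell$, which is $\eps+1$ times the lower bound of Liu \emph{et al.} If $\eps/h\to1$ and $\sigma\to\infty$, it is asymptotic to $(\alpha-1)/((\eps+1)(\sigma+1))$.
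\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear network coding attains the capacity of every multicast network, provided that the alphabet is large enough~\cite{ACLY00,LYC03}. How large it must be depends on whether the symbols are treated as field elements or as vectors over a smaller field~\cite{EF11}. The difference between the two optimal symbol lengths, measured in bits, is called the \emph{gap}. Networks with a positive gap were found in~\cite{SYLYL16,EW18,CCESW20}.

This paper concerns the \emph{generalized combination networks} $(\eps,\ell)-\cN_{h,r,\alpha\ell+\eps}$ of Etzion and Wachter-Zeh~\cite{EW18}. We write $\sigma=\alpha\ell+\eps-h$ for the number of surplus links at a receiver, and we assume throughout that $\eps\geq1$, $\sigma\geq1$ and $h>\ell+\eps$. Liu, Wei, Puchinger, Wachter-Zeh and Schwartz~\cite{LWPWS20} proved that, as $r\to\infty$ with the other parameters fixed,
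\begin{equation}\label{eq:old}
\gap(\cN)\geq \frac{\log_2 r}{\ell(\eps+1)}-O\big(\sqrt{\log r}\big).
\end{equation}
Their journal version~\cite{LWPWS21} adds upper bounds. These settle the coefficient of $\log_2r$ if $\alpha=2$ or $h\leq2\ell$, and in general their random construction bounds it by $\frac{\alpha-1}{(\eps+1)(\sigma+1)}$. Solutions of the network correspond to covering Grassmannian codes~\cite{EZ19}, for which Qian, Wang, Xie and Ge~\cite{QWXG22} obtained further bounds. For $\ell=1$, scalar solutions are subspace-evasive sets, studied in~\cite{DL12,ST22,IV22}. The related question for network MDS codes is treated in~\cite{ZF26}. The bounds on the coefficient that follow from these works can be a factor of order $h$ apart (see Section~\ref{sec:discussion}).

Our aim is to narrow this range. The main result, Theorem~\ref{thm:gap}, strengthens~\eqref{eq:old} and gives a corresponding upper bound. It has the following consequences for the coefficient of $\log_2r$, by which we mean any limit point of $\gap(\cN)/\log_2 r$ as $r\to\infty$.
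\begin{itemize}
\item For fixed $\ell,\eps,\sigma$ the coefficient is $1/\ell-O(\alpha^{-1/(\sigma+1)})$. Thus \eqref{eq:old} improves by a factor tending to $\eps+1$ as $\alpha\to\infty$, and this is best possible.
\item If $\eps/h\to1$ and $\sigma\to\infty$, the coefficient is $(1-o(1))\frac{\alpha-1}{(\eps+1)(\sigma+1)}$. Here the random construction of~\cite{LWPWS20} has an asymptotically optimal exponent.
\item For all parameters as above, the coefficient is determined within a factor $O(\sqrt{h/\log h})$. The factor is also at most $3+h/\max\{\ell,\eps+1,\sigma+1\}$, so it is bounded whenever one of $\ell,\eps,\sigma$ is at least a constant fraction of $h$.
\end{itemize}

The upper bounds on the middle layer rest on two steps. The first finds many small groups of middle nodes whose spans contain a common subspace. Groups of one node were used in~\cite[Thm.~III.1]{QWXG22}. Groups of points whose spans share a point were used in~\cite[Thm.~1.1]{IV22}, extending the Hamming--Rao bound. We allow any group size and any dimension of the common subspace, which makes the rounding loss vanish asymptotically. The second step repeats the first in a sequence of quotient spaces. Zakharov~\cite{Z22} used such a recursion to gain a logarithmic factor in the exponent of Heilbronn's problem in high dimensions.

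Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:ub} and~\ref{sec:lb} bound the number of middle nodes from above and from below. Section~\ref{sec:gap} turns these into bounds on the gap, and Section~\ref{sec:discussion} compares them with earlier ones and lists what remains open.

\section{Preliminaries}
\label{sec:pre}

\subsection{The Generalized Combination Network}

In the network $\cN=(\eps,\ell)-\cN_{h,r,\alpha\ell+\eps}$, a source holding $h$ messages is joined to each of $r\geq\alpha$ middle nodes by $\ell$ parallel links. There is one receiver for every set of $\alpha$ middle nodes. It has $\ell$ links from each node of the set and $\eps$ links from the source, and it demands all the messages. The network is trivially solvable for $h\leq\ell+\eps$ and unsolvable for $h>\alpha\ell+\eps$~\cite[Thm.~8]{EW18}. Our standing assumption is
\begin{equation}\label{eq:standing}
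\alpha\geq2,\qquad \ell,\eps\geq1,\qquad \ell+\eps<h<\alpha\ell+\eps .
\end{equation}
For such a network we put
\[
\sigma\triangleq\alpha\ell+\eps-h,\qquad a\triangleq\eps+1,\qquad b\triangleq\sigma+1 .
\]
Then $h=\alpha\ell+a-b$ and $b\leq(\alpha-1)\ell$.

\subsection{Linear Solutions and the Field Size Gap}

In a $(q,t)$-linear solution, messages and link symbols lie in $\F_q^t$ and all nodes apply $\F_q$-linear maps. The solution is \emph{scalar} if $t=1$. Let $q_s(\cN)$ be the least $q$ for which a $(q,1)$-linear solution exists, and let $q_v(\cN)$ be the least $q^t$ for which a $(q,t)$-linear solution exists. As in~\cite{LWPWS20},
\[
\gap(\cN)\triangleq\log_2q_s(\cN)-\log_2q_v(\cN).
\]
With $h,\ell,\eps,\alpha$ fixed, define
\[
\xil\triangleq\liminf_{r\to\infty}\frac{\gap(\cN)}{\log_2r},\qquad
\xiu\triangleq\limsup_{r\to\infty}\frac{\gap(\cN)}{\log_2r},
\]
and let $\rmax(q,t)$ be the largest $r$ for which a $(q,t)$-linear solution exists. Unless stated otherwise, implied constants may depend on all parameters except $q$, $t$ and $r$.

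\subsection{Families of Subspaces}

We use the standard estimate (see~\cite{LWPWS20})
\begin{equation}\label{eq:gauss}
q^{k(n-k)}\leq\sbinom{n}{k}_q<\gamma\, q^{k(n-k)},\qquad\gamma\approx3.48 .
\end{equation}
A \emph{$k$-family} is a list $U_1,\dots,U_r$ of subspaces of dimension at most $k$, with repetitions allowed. For a set $A$ of indices let $U_A=\sum_{i\in A}U_i$, and call
\[
\df(A)\triangleq k|A|-\dim U_A
\]
the \emph{deficiency} of $A$. It is a nonnegative integer, it does not decrease when $A$ is enlarged, and $\df(A\cup B)\geq\df(A)+\df(B)$ for disjoint $A,B$.

\begin{definition}
For positive integers $k,x,y$ with $y\leq(\alpha-1)k$, let $M_q(k,x,y)$ be the largest size of a $k$-family in $\F_q^{\alpha k+x-y}$ in which every $\alpha$-set has deficiency less than $y$.
\end{definition}

Such a family is a covering Grassmannian code, with repetitions allowed, once its members are enlarged to dimension $k$. By~\cite[Thm.~4]{EZ19}, a $(q,t)$-linear solution exists exactly when there are $r$ subspaces of $\F_q^{ht}$ of dimension $\ell t$, any $\alpha$ of which span at least $(h-\eps)t$ dimensions. Hence
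\begin{equation}\label{eq:dict}
\rmax(q,t)=M_q(\ell t,\eps t+1,\sigma t+1),\qquad\text{and in particular}\qquad \rmax(q,1)=M_q(\ell,a,b).
\end{equation}

\section{Upper Bounds on the Middle Layer}
\label{sec:ub}

In this section we show that every large family contains a set of large deficiency. The resulting bounds on $\rmax(q,1)$ are collected in Theorem~\ref{thm:upper}.

We say that an exponent $E\geq0$ \emph{forces} $(N,k,u,c)$ if there is a constant $C$ such that, for every $q$, every $k$-family in $\F_q^N$ of size at least $Cq^E$ has a $u$-set of deficiency at least $c$.

\begin{lemma}\label{lem:groups}
Let $N,k,u,w,s$ be positive integers with $s\leq wk$, and let $\theta=s/w$. Then $\theta\max\{N-wk,0\}$ forces $\big(N,k,u,\theta(u-2w+1)\big)$.
\end{lemma}

\begin{IEEEproof}
By enlarging the ambient space we may assume $N\geq wk$. We may also assume $u\geq 2w$, as otherwise any $u$-set will do. Consider a $k$-family of size $r\geq Cq^{\theta(N-wk)}$. If $q<2^{w+2}$ and $C$ is large, then some $u$ members coincide, and their deficiency is at least $k(u-1)\geq\theta(u-2w+1)$. So let $q\geq2^{w+2}$. It suffices to find a set $A$ with
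\begin{equation}\label{eq:goal}
u-w<|A|\leq u\qquad\text{and}\qquad\df(A)\geq\theta|A|-s,
\end{equation}
because any $u$-set containing $A$ then has deficiency at least $\theta(u-w+1)-\theta w$.

\emph{Step 1: removing heavy sets.} Call a set $T$ \emph{heavy} if $|T|\leq w$ and $\df(T)>\theta|T|$. Take a maximal collection of pairwise disjoint heavy sets. If their union has more than $u-w$ elements, add them one at a time; the first partial union with more than $u-w$ elements satisfies~\eqref{eq:goal}. Otherwise delete their union. This leaves $r'\geq r-u$ members and no heavy set.

\emph{Step 2: finding a common subspace.} For each $w$-set $T$ of remaining indices, fix a subspace $V_T\supseteq U_T$ of dimension $wk$. Call an $s$-dimensional subspace $S\subseteq V_T$ \emph{generic for $T$} if
\begin{equation}\label{eq:generic}
\dim(S+U_{T'})=\min\{wk,\ s+\dim U_{T'}\}\qquad\text{for all }T'\subseteq T .
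\end{equation}
Draw $s$ independent uniform vectors from $V_T$, and let $S$ be their span. If \eqref{eq:generic} fails for a given $T'$, then there is a first vector that lies in the span of $U_{T'}$ and the earlier vectors, and that span is a proper subspace of $V_T$. The probability of this is at most $\sum_{j\geq1}q^{-j}=1/(q-1)$. So all $2^w$ conditions hold with probability at least $1/2$. The condition for $T'=\emptyset$ says that $\dim S=s$, and conditioned on this event $S$ is uniform. Hence at least half of the $s$-dimensional subspaces of $V_T$ are generic for $T$.

By averaging and~\eqref{eq:gauss}, some $s$-dimensional $S\subseteq\F_q^N$ is generic for at least
\[
\frac12\binom{r'}{w}\sbinom{wk}{s}_q\Big/\sbinom{N}{s}_q\geq\frac1{2\gamma}\Big(\frac{r'}{w}\Big)^{w}q^{-s(N-wk)}\geq\frac1{2\gamma}\Big(\frac{C-u}{w}\Big)^{w}
\]
sets $T$. For large $C$ this exceeds $\binom uw$, so these sets together cover more than $u$ indices.

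\emph{Step 3: merging the groups.} Define
\[
\phi(A)\triangleq\dim(S+U_A)-(k-\theta)|A| .
\]
Then $\phi(\emptyset)=s$. Since $S+U_{A\cap T}\subseteq(S+U_A)\cap(S+U_T)$, we have
\begin{equation}\label{eq:submod}
\phi(A\cup T)\leq\phi(A)+\phi(T)-\phi(A\cap T).
\end{equation}
Let $S$ be generic for $T$. From $S+U_T\subseteq V_T$ we get $\phi(T)\leq wk-(k-\theta)w=s$. For $T'\subseteq T$, \eqref{eq:generic} gives
\[
\phi(T')=\min\big\{wk-(k-\theta)|T'|,\ \ s+\theta|T'|-\df(T')\big\}\geq s,
\]
because $\theta\leq k$ and $T'$ is not heavy. By~\eqref{eq:submod}, $\phi(A\cup T)\leq\phi(A)$ for every $A$.

Therefore every union $A$ of sets for which $S$ is generic has $\phi(A)\leq s$, and so $\df(A)\geq\theta|A|-s$. Add these sets one at a time. The first partial union with more than $u-w$ elements satisfies~\eqref{eq:goal}.
\end{IEEEproof}

We next choose $w$ and $s$. Let
\[
\kappa(c)\triangleq\min\big\{2,\ 1+5/\sqrt c\big\}.
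\]

\begin{lemma}\label{lem:linear}
Let $N\geq k\geq1$, $u\geq2$ and $1\leq c\leq(u-1)k$ be integers. Then $\kappa(c)\,c\,(N-k)/(u-1)$ forces $(N,k,u,c)$.
\end{lemma}

\begin{IEEEproof}
We find positive integers $w,s$ with
\[
\frac sw(u-2w+1)>c-1\qquad\text{and}\qquad\frac sw\leq\frac{\kappa(c)\,c}{u-1}.
\]
If $s\leq wk$, Lemma~\ref{lem:groups} then gives the claim, since deficiencies are integers. If $s>wk$, we use that lemma with $(w,s)=(1,k)$ instead; this has a smaller ratio $s/w$ and gives deficiency at least $k(u-1)\geq c$.

We first obtain the factor $2$. If $c\geq u-1$, take $w=1$ and $s=\ceil{c/(u-1)}\leq 2c/(u-1)$. If $c<u-1$, take $s=1$ and $w=\floor{u/(c+1)}$. Then $u-2w+1>(c-1)w$, and
\begin{equation}\label{eq:round}
u-1\leq(w+1)(c+1)-2=2wc-(w-1)(c-1)\leq2wc .
\end{equation}

It remains to obtain the factor $1+5z$, where $z=1/\sqrt c<1/5$. Take $w=\ceil{(u-1)z}$, so that $u-2w+1\geq(u-1)(1-2z)>0$, and take $s=\ceil{wc/(u-2w+1)}$. Then $\frac sw(u-2w+1)\geq c$ and
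\[
\frac sw\leq\frac{c}{u-2w+1}+\frac1w\leq\frac{c}{u-1}\Big(\frac1{1-2z}+z\Big)\leq\frac{c}{u-1}(1+5z).
\]
\end{IEEEproof}

Once some members have been chosen, further deficiency can be sought modulo their span. The ambient dimension is smaller there, so fewer members are needed.

\begin{lemma}\label{lem:quotient}
Let $k,x,y$ be positive integers with $y\leq(\alpha-1)k$. Let $u_1,\dots,u_J$ and $c_1,\dots,c_J$ be positive integers with $\sum_iu_i\leq\alpha$ and $\sum_ic_i\geq y$, and put
\[
N_i=x-1+k(u_1+\dots+u_i).
\]
If $E$ forces $(N_i,k,u_i,c_i)$ for every $i$, then $M_q(k,x,y)=O(q^E)$.
\end{lemma}

\begin{IEEEproof}
Suppose that a $k$-family in $\F_q^{\alpha k+x-y}$ has at least $Cq^E+\alpha$ members, with $C$ large, and that all its $\alpha$-sets have deficiency less than $y$. Then so do all smaller sets. We construct sets $A_J\subset A_{J-1}\subset\dots\subset A_0$ with
\[
|A_i|=\alpha-(u_1+\dots+u_i)\qquad\text{and}\qquad\df(A_i)\geq c_{i+1}+\dots+c_J .
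\]
Choose $A_J$ arbitrarily. Given $A_i$ with $i\geq1$, the quotient of the ambient space by $U_{A_i}$ has dimension
\[
\alpha k+x-y-k|A_i|+\df(A_i)\leq N_i .
\]
The images of the members outside $A_i$ form a $k$-family of size at least $Cq^E$ in this quotient. So some $u_i$-set $B$ of them spans at most $ku_i-c_i$ dimensions there. Then $A_{i-1}=A_i\cup B$ has $\df(A_{i-1})\geq\df(A_i)+c_i$. In the end $|A_0|=\alpha$ and $\df(A_0)\geq y$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:standing}. Let $g=\ceil{\eps/\ell}$, $J=\floor{\log_2(1+\frac{\alpha}{g+1})}$ and $R=\floor{(\frac{\alpha}{4g})^{1/b}}$. Define
\begin{align*}
E_0&=\min\Big\{\ell a,\ \ceil*{\tfrac{b}{\alpha-1}}(h-\ell)\Big\},\\
E_1&=\kappa(b)\,\frac{b(h-\ell)}{\alpha-1},\\
E_2&=\ell b+\frac{2ab}{\alpha-1},\\
E_3&=4\ell\ceil{b/J}&&\text{if }J\geq1,\\
E_4&=\ell\,\frac{R+1}{R-1}&&\text{if }R\geq2,
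\end{align*}
and let $E^+$ be the least of those that are defined. Then $\rmax(q,1)=O(q^{E^+})$.
\end{theorem}

The exponent $E_0$ is known~\cite{EZ19,LWPWS20,QWXG22}. We include it so that $E^+$ is never worse than it.

\begin{IEEEproof}
By~\eqref{eq:dict} we have to bound the size $r$ of an $\ell$-family in $\F_q^h$ whose $\alpha$-sets have deficiency less than $b$. Enlarging the members, we may assume that all have dimension exactly $\ell$.

\emph{The exponent $E_0$.} A subspace of dimension $h-a=\alpha\ell-b$ contains fewer than $\alpha$ members. A uniformly random one contains a given member with probability $\sbinom{h-\ell}{a}_q/\sbinom{h}{a}_q>q^{-\ell a}/\gamma$. Hence $r<\gamma\alpha q^{\ell a}$. The second term comes from Lemma~\ref{lem:groups} with $w=1$, $s=\ceil{b/(\alpha-1)}$ and $u=\alpha$.

\emph{The exponent $E_1$.} Apply Lemma~\ref{lem:linear} to $(h,\ell,\alpha,b)$.

\emph{The exponent $E_2$.} Write $b=(\alpha-1)v+c$ with $0\leq c\leq\alpha-2$. Then $v\leq\ell$, and $v<\ell$ if $c>0$. By averaging, some $v$-dimensional subspace $S$ lies in $r_1\geq rq^{-v(h-\ell)}/\gamma$ members. Modulo $S$, these form a $k$-family with $k=\ell-v$, in a space of dimension $h-v=\alpha k+a-c$. The deficiency of an $\alpha$-set drops by exactly $(\alpha-1)v$ in passing to this family, so it becomes less than $c$.

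If $c=0$, this forces $r_1<\alpha$. If $c>0$, then $r_1\leq M_q(k,a,c)$. In that case let $w=\floor{\alpha/(c+1)}$ and $u=(c+1)w$. By Lemma~\ref{lem:groups} with $s=1$, the exponent $ck+a/w$ forces $(a-1+ku,k,u,c)$. As in~\eqref{eq:round}, $\alpha-1\leq2wc$. So Lemma~\ref{lem:quotient} with a single stage gives
\[
r_1=O\big(q^{c\ell+2ac/(\alpha-1)}\big),
\]
which also holds for $c=0$. Since $h-\ell\leq(\alpha-1)\ell+a$, the resulting exponent for $r$ is at most
\[
v(\alpha-1)\ell+va+c\ell+\frac{2ac}{\alpha-1}=\ell b+\frac{a(b+c)}{\alpha-1}\leq E_2 .
\]

\emph{The exponent $E_3$.} Let $c=\ceil{b/J}$. If $c\geq a$, then $E_3\geq E_0$ and we are done. So let $c\leq\eps\leq g\ell$. In Lemma~\ref{lem:quotient} take $u_i=(g+1)2^{i-1}$ and $c_i=c$ for $1\leq i\leq J$. Then $\sum_iu_i=(g+1)(2^J-1)\leq\alpha$, $c\leq(u_i-1)\ell$, and
\[
N_i-\ell=\eps+\ell(2u_i-g-2)\leq2\ell(u_i-1).
\]
By Lemma~\ref{lem:linear}, $4\ell c$ forces $(N_i,\ell,u_i,c)$ for every $i$.

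\emph{The exponent $E_4$.} Use Lemma~\ref{lem:quotient} with $b$ stages, taking $w_i=gR^i$, $u_i=2w_i$ and $c_i=1$ for $1\leq i\leq b$. Then $\sum_iu_i\leq4gR^b\leq\alpha$. Lemma~\ref{lem:groups} with $w=w_i$ and $s=1$ gives a $u_i$-set of deficiency at least $1/w_i$, hence at least $1$. The exponent it requires is
\[
\frac{N_i-\ell w_i}{w_i}=\ell+\frac{\eps+2\ell(w_1+\dots+w_{i-1})}{w_i}\leq\ell+2\ell\,\frac{1+R+\dots+R^{i-1}}{R^i}\leq\ell+\frac{2\ell}{R-1}=E_4 .
\]
\end{IEEEproof}

\section{Lower Bounds on the Middle Layer}
\label{sec:lb}

To see how sharp Theorem~\ref{thm:upper} is, we need constructions. We recall two known ones, and then give a third, which is useful when $\ell$ exceeds both $a$ and $b$.

\subsection{Lower Bounds by Random Matrices and Reed--Solomon Codes}

Using the Lov\'asz Local Lemma, \cite[Thm.~4]{LWPWS20} shows that for some $\beta=\beta(\alpha)>0$ and all $q,t$,
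\begin{equation}\label{eq:LLL}
\rmax(q,t)\geq\floor*{\beta\,q^{(\eps t+1)(\sigma t+1)/(\alpha-1)}} .
\end{equation}

\begin{lemma}\label{lem:mono}
The quantity $M_q(k,x,y)$ is nondecreasing in $x$ and in $y$, and it is at least $q^k$.
\end{lemma}

\begin{IEEEproof}
To increase $x$ by one, add a coordinate. To increase $y$ by one, take the quotient by a one-dimensional subspace; this raises each deficiency by at most one. Finally, consider the $\F_{q^k}$-lines spanned by $(1,z,\dots,z^{\alpha-1})$ for $z\in\F_{q^k}$, viewed as $k$-dimensional subspaces of $\F_q^{\alpha k}$. Any $\alpha$ of them span the whole space, so $M_q(k,1,1)\geq q^k$.
\end{IEEEproof}

\subsection{A Lower Bound by Linearized Polynomials}

As in Gabidulin codes~\cite{G85}, we bound the dimension of a kernel by the degree of linearized polynomials~\cite{O33}. We then need many vectors of low-degree polynomials, any $\alpha$ of which form a nondegenerate system. The analogous problem for short integer vectors was solved in~\cite{BHPT01}. We choose the vectors at random and analyze them by the usual column reduction of polynomial matrices.

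Let $Q=q^k$. A \emph{system of type} $d=(d_1,\dots,d_\alpha)$ is an $\alpha\times\alpha$ array of formal polynomials
\[
P_{ij}(X)=\sum_{e=0}^{d_j}p_{ije}X^{q^e},\qquad p_{ije}\in\F_Q ,
\]
where $d_j=-1$ means that column $j$ is zero. Its \emph{kernel} is the $\F_q$-space of all $x\in\F_Q^\alpha$ with $\sum_jP_{ij}(x_j)=0$ for every $i$.

\begin{lemma}\label{lem:kernel}
Let $d_1,\dots,d_\alpha\geq0$ have sum $\Delta<m$. Put $\mu=\min_jd_j$ and $\psi(d)=1+\alpha\mu+|\{j:d_j>\mu\}|$. Let $p(d)$ be the probability that a uniformly random system of type $d$ has a kernel of dimension at least $m$. Then
\[
p(d)\leq\alpha^{\Delta+1}Q^{-\psi(d)} .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=(p_{ijd_j})_{i,j}$ be the matrix of leading coefficients. We first show that if $\Lambda$ is invertible, the kernel has dimension at most $\Delta$.

For $x$ in the kernel let $z(x)=(x_j^{q^e})_{1\leq j\leq\alpha,\ 0\leq e<d_j}\in\F_Q^\Delta$. Multiplying the equations by $\Lambda^{-1}$ expresses each $x_j^{q^{d_j}}$ as an $\F_Q$-linear function of $z(x)$. So the $\F_q$-linear map $z$ is injective on the kernel. Moreover, its values satisfy $z^{(q)}=Bz$ for a fixed matrix $B$ over $\F_Q$, where $z^{(q)}$ is the coordinatewise $q$th power. Solutions of this equation that are independent over $\F_q$ are independent over $\F_Q$. Indeed, take a shortest relation $\sum_i\lambda_iz_i=0$, with $\lambda_1=1$. Applying $B$ and then taking $q$th roots gives $\sum_i\lambda_i^{1/q}z_i=0$. The difference of the two relations is shorter, so all $\lambda_i$ lie in $\F_q$. The kernel therefore has dimension at most $\Delta<m$.

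Now take a system whose kernel has dimension at least $m$. Then $\Lambda y=0$ for some $y\neq0$. Choose $j$ in the support of $y$ with $d_j$ maximal, and scale so that $y_j=1$. For each $i\neq j$ with $d_i\leq d_j$, define $\eta_i\in\F_Q$ by $\eta_i^{q^{d_i}}=y_i$, and substitute
\[
x_i\ \longmapsto\ x_i+\eta_i\,x_j^{q^{d_j-d_i}} .
\]
This is an $\F_q$-linear bijection of $\F_Q^\alpha$, so it preserves the dimension of the kernel. It changes only column $j$, creates no term above $X^{q^{d_j}}$ there, and makes the coefficient vector of $X^{q^{d_j}}$ equal to $\Lambda y=0$. The new system thus has type $d-\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector.

The old system is determined by $j$, the elements $\eta_i$ and the new system. With $\nu_j=|\{i:d_i>d_j\}|$, there are $Q^{\alpha-1-\nu_j}$ choices of the $\eta_i$. There are $Q^\alpha$ times as many systems of type $d$ as of type $d-\mathbf e_j$. Hence
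\begin{equation}\label{eq:rec}
p(d)\leq\sum_{j=1}^\alpha Q^{-1-\nu_j}\,p(d-\mathbf e_j).
\end{equation}
We claim, by induction on $\Delta$, that every term of~\eqref{eq:rec} is at most $\alpha^\Delta Q^{-\psi(d)}$; this proves the lemma. If $d_j=0$, then $\psi(d)=1+\nu_j$, and we use $p(d-\mathbf e_j)\leq1$. This covers the base case $\Delta=0$. If $d_j=\mu\geq1$, then $\psi(d-\mathbf e_j)=\alpha\mu=\psi(d)-1-\nu_j$. If $d_j>\mu$, then $\psi(d-\mathbf e_j)\geq\psi(d)-1$. In the last two cases the induction hypothesis gives the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:standing}. For all $q$ and $t$,
\[
\rmax(q,t)\geq\floor*{\frac12\Big(\frac{q^{\ell t}}{\alpha}\Big)^{\frac{\min\{\eps,\sigma\}t+1}{\alpha-1}}} .
\]
\end{theorem}

\begin{IEEEproof}
Let $r$ be the right-hand side, and put $k=\ell t$, $Q=q^k$ and $m=\min\{\eps,\sigma\}t+1$. By~\eqref{eq:dict} and Lemma~\ref{lem:mono}, it suffices to show that $M_q(k,m,m)\geq r$. Choose $d_1,\dots,d_\alpha\geq0$ with sum $m-1$, any two differing by at most one. Then $\psi(d)=m$.

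Draw $2r$ independent maps $x\mapsto\sum_jP_j(x_j)$ from $\F_Q^\alpha$ to $\F_Q$, where $P_j(X)=\sum_{e\leq d_j}p_{je}X^{q^e}$ has uniformly random coefficients. In fixed bases over $\F_q$ these maps are $k\times\alpha k$ matrices, and their row spaces form a $k$-family in $\F_q^{\alpha k}$. The deficiency of an $\alpha$-set is the dimension of the kernel of the corresponding system. By Lemma~\ref{lem:kernel}, the expected number of $\alpha$-sets of deficiency at least $m$ is at most
\[
\frac{(2r)^\alpha}{\alpha!}\Big(\frac\alpha Q\Big)^m\leq\frac{2r}{\alpha!}\leq r .
\]
Fix an outcome with at most $r$ such sets, and delete one member from each.
\end{IEEEproof}

Setting $t=1$ in the three constructions gives the following.

\begin{corollary}\label{cor:lower}
Assume~\eqref{eq:standing}. Then $\rmax(q,1)=\Omega(q^{E^-})$, where
\[
E^-\triangleq\max\Big\{\ell,\ \frac{ab}{\alpha-1},\ \frac{\ell\min\{a,b\}}{\alpha-1}\Big\}.
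\]
\end{corollary}

\section{Bounds on the Field Size Gap}
\label{sec:gap}

We now combine the results of the last two sections.

\begin{theorem}\label{thm:gap}
Fix $h,\ell,\eps,\alpha$ satisfying~\eqref{eq:standing}, and let $E^+$ and $E^-$ be as in Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}. Then, as $r\to\infty$,
\[
\frac{\log_2r}{E^+}-\sqrt{\frac{(\alpha-1)\log_2r}{\min\{\eps,\sigma\}\max\{\ell,\eps,\sigma\}}}-O(1)\ \leq\ \gap(\cN)\ \leq\ \frac{\log_2r}{E^-}+O(1).
\]
In particular, $1/E^+\leq\xil\leq\xiu\leq1/E^-$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives $\log_2q_s(\cN)\geq(\log_2r)/E^+-O(1)$. Corollary~\ref{cor:lower}, with $q$ a power of two, gives $\log_2q_s(\cN)\leq(\log_2r)/E^-+O(1)$, and the upper bound on the gap follows.

Let $\lambda=\min\{\eps,\sigma\}\max\{\ell,\eps,\sigma\}/(\alpha-1)$. This is the larger of $\eps\sigma/(\alpha-1)$ and $\ell\min\{\eps,\sigma\}/(\alpha-1)$. By~\eqref{eq:LLL} and Theorem~\ref{thm:lower}, $\log_2\rmax(2,t)\geq\lambda t^2-O(t)$. So there is a $(2,t)$-linear solution with $t\leq\sqrt{(\log_2r)/\lambda}+O(1)$. Since $\log_2q_v(\cN)\leq t$, the lower bound follows.
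\end{IEEEproof}

In two regimes the two sides of Theorem~\ref{thm:gap} have asymptotically the same coefficient.

\begin{corollary}\label{cor:sharp}
Assume~\eqref{eq:standing}.
\begin{enumerate}
\item[(i)] We have
\[
\frac1\ell\bigg(1-2\Big(\frac{4\ceil{\eps/\ell}}{\alpha}\Big)^{\frac1{\sigma+1}}\bigg)\leq\xil\leq\xiu\leq\frac1\ell .
\]
In particular, if $\ell,\eps,\sigma$ are fixed and $\alpha\to\infty$, then $\xil$ and $\xiu$ tend to $1/\ell$.
\item[(ii)] We have
\[
\frac{\alpha-1}{\kappa(\sigma+1)\,(h-\ell)(\sigma+1)}\leq\xil\leq\xiu\leq\frac{\alpha-1}{(\eps+1)(\sigma+1)} .
\]
In particular, along any sequence of parameters with $\eps/h\to1$ and $\sigma\to\infty$, both $\xil$ and $\xiu$ are asymptotic to the right-hand side.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The upper bounds follow from $E^-\geq\ell$ and $E^-\geq ab/(\alpha-1)$. In (i) the lower bound is negative unless $R\geq2$. For $R\geq2$ we use $1/E_4=\frac1\ell\big(1-\frac2{R+1}\big)$ and $R+1>(\frac{\alpha}{4g})^{1/b}$. The lower bound in (ii) is $1/E_1$. The last claim holds because $\eps+1\leq h-\ell\leq h$ and $\kappa(\sigma+1)\to1$.
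\end{IEEEproof}

For arbitrary parameters, Theorem~\ref{thm:gap} determines $\xil$ and $\xiu$ within the factor $\Gamma\triangleq E^+/E^-$.

\begin{corollary}\label{cor:factor}
Assume~\eqref{eq:standing}. The following hold, with absolute implied constants.
\begin{enumerate}
\item[(i)] $\Gamma\leq2+\dfrac{(\alpha-1)\ell}{\max\{\ell,a,b\}}\leq\min\Big\{\alpha+1,\ 3+\dfrac{h}{\max\{\ell,a,b\}}\Big\}$.
\item[(ii)] $\Gamma\leq2+\min\{a,b\}$.
\item[(iii)] $\Gamma\leq3+\sqrt h$, and $\Gamma=O\big(\sqrt{h/\log h}\big)$.
\item[(iv)] If $h\geq\alpha\ell$, then $\Gamma=O(\alpha/\log\alpha)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $m=\min\{a,b\}$ and $X=\max\{\ell,a,b\}$. Using $E_0$ when $a\leq b$ and $E_2$ when $a>b$, we get
\[
E^+\leq\ell m+\frac{2ab}{\alpha-1}\leq\ell m+2E^- .
\]
Part (i) now follows from $E^-\geq mX/(\alpha-1)$ and $(\alpha-1)\ell\leq h+b$. Part (ii) follows from $E^-\geq\ell$.

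For the first bound in (iii), use (ii) if $m\leq\sqrt h$ and (i) otherwise. For the second we may then assume that $h$ is large. Let $Y=\sqrt{h\log_2h}$. If $X\geq Y$, then (i) gives $\Gamma\leq3+\sqrt{h/\log_2h}$. If $X<Y$, then $\alpha\ell\geq h-a\geq h/2$ and $(g+1)\ell\leq\eps+2\ell\leq3Y$. Hence $\alpha/(g+1)\geq h/(6Y)$, and so $J\geq\frac13\log_2h$. Therefore
\[
\Gamma\leq\frac{E_3}{\ell}\leq4+\frac{4b}{J}\leq4+12\sqrt{\frac{h}{\log_2h}} .
\]

In (iv) we have $m=b$, and by (i) we may assume that $\alpha$ is large. If $g+1>\sqrt\alpha$, then $a/\ell>g-1>\sqrt\alpha-2$, and (i) gives $\Gamma=O(\sqrt\alpha)$. Otherwise $J\geq\floor{\frac12\log_2\alpha}$. Then $E_3\leq4\ell+4\ell b/J$ and $E^-\geq\max\{\ell,\ell b/(\alpha-1)\}$ give $\Gamma\leq4+4\alpha/J$.
\end{IEEEproof}

\begin{remark}\label{rem:DL}
The coefficient in~\eqref{eq:old} cannot be improved for every network. Dvir and Lovett~\cite{DL12} (see~\cite[Thm.~1.3]{ST22}) proved that for $D'\leq D$ there is a constant $c$ such that every $\F_q^D$ contains at least $q^{D-D'}/3$ points with at most $c$ on any affine subspace of dimension $D'$. Let $W\subseteq\F_q^h$ have dimension $h-a$. The matrices $Z\in\F_q^{\ell\times(h-\ell)}$ for which the rows of $[I_\ell\ Z]$ lie in $W$ form either the empty set or an affine subspace of codimension $\ell a$. Taking $D=\ell(h-\ell)$ and $D'=D-\ell a$, we get $\rmax(q,1)\geq q^{\ell a}/3$ whenever $\alpha>c$. So $\xil=\xiu=\frac1{\ell(\eps+1)}$ once $\alpha$ is sufficiently large in terms of $h,\ell,\eps$.
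\end{remark}

\section{Discussion}
\label{sec:discussion}

Under~\eqref{eq:standing}, the coefficient of $\log_2r$ in the gap always lies between $\frac1{\ell(\eps+1)}$ and $\frac1\ell$. For every $\ell$ and $\eps$, neither end of this interval can be moved. The lower end is attained when the surplus is very large (Remark~\ref{rem:DL}). The upper end is approached when the surplus is bounded and there are many messages (Corollary~\ref{cor:sharp}(i)). In the latter case the direct links are of almost no use to a scalar solution, which needs nearly as many bits per link as a Reed--Solomon code. A vector solution uses the same links to work with $O(\sqrt{\log r})$ bits.

For a concrete comparison take $\ell=2$, $\eps=\alpha\geq5$ and $h=3\alpha-1$, so that $\sigma=1$. The earlier bounds, namely $E_0$ and~\eqref{eq:LLL}, place the coefficient between $\frac1{2(\alpha+1)}$ and $\frac{\alpha-1}{2(\alpha+1)}$. These are a factor $\alpha-1\approx h/3$ apart. The exponent $E_2$ raises the lower bound to $\frac{\alpha-1}{8\alpha}$, which leaves a factor less than $4$.

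We have not determined the coefficient for every fixed network, nor shown that $\xil=\xiu$ in general. We also do not know whether the factor in Corollary~\ref{cor:factor} can be replaced by an absolute constant. By parts (i) and (ii) of that corollary, the only remaining case is the one in which $\eps$ and $\sigma$ are both large while $\ell$, $\eps$ and $\sigma$ are all small compared with $h$. Finally, Theorem~\ref{thm:gap} does not cover networks with $\eps=0$ or $\sigma=0$, where the vector solutions used here lose the quadratic term in their exponent.

\end{document}
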